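\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\A{\mathcal A}
\def\X{\mathcal X}
\def\J{\mathcal J}
\def\G{\mathcal G}
\def\RR{\mathcal R}
\def\N{\mathcal N}
\def\B{\mathbf B}
\def\U{\mathbf U}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[A uniform topological expansion]{A topological expansion for the Stokes--Brinkman equations, uniform in the obstacle and in the penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least-squares functional used to locate an obstacle in a planar Stokes--Brinkman flow from an internal velocity measurement. Its topological expansion is known for a shrinking inclusion of fixed shape, with either a fixed penalization parameter or a no-slip condition. We prove a second-order expansion for every obstacle lying in a fixed compact part of the domain. The constants do not depend on the shape, the number of components or the penalization, which may be variable or infinite. The small parameter is a scalar capacity $\kappa$. The first-order term is the integral of the usual topological gradient against a positive measure of mass $\kappa$, and its error is $O(\kappa^2)$, which is optimal. For one inclusion of size $\eps$ and penalization $k$, it follows that the penalized formula gives the leading term precisely when $k\eps^2|\log\eps|\to0$.
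\end{abstract}

\maketitle
\tableofcontents

%======================================================================
\section{Introduction}
%======================================================================

An obstacle immersed in a porous medium $\Omega\subset\mathbb R^2$ can be sought by minimizing the misfit $\J=\int_\Omega|\psi-\psi^d|^2\,dx$ between a measured velocity $\psi^d$ and the Stokes--Brinkman velocity $\psi$ around a trial obstacle. Non-iterative methods replace $\J$ by its expansion for small obstacles. Our subject is the range of validity and the accuracy of this expansion.

The starting point is a theorem of Hassine, Hrizi and Malek \cite[Theorem 4.3]{HHM}. They replace the no-slip condition on $\omega_{z,\eps}=z+\eps\omega$ by a friction term $k\psi$, and prove that, for fixed $k$ and $\omega$,
\begin{equation}\label{old}
\J(\eps)-\J(0)=k|\omega|\eps^2\,\G(z)+o(\eps^2),\qquad \G=\psi_0\cdot\vartheta_0 .
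\end{equation}
Here $\psi_0$ and $\vartheta_0$ are the direct and adjoint states without obstacle. The same penalization is used in three dimensions by Meftahi \cite{Mef} and by Hrizi, Ouni and Hassine \cite{HOH}. No-slip inclusions were treated by Guillaume and Sid Idris \cite{GS} for the Stokes system, by Hassine and Masmoudi \cite{HM} for the Brinkman (quasi-Stokes) system, and by Amstutz \cite{Ams} for the Navier--Stokes system. In the plane the leading term is then $4\pi\nu|\log\eps|^{-1}\G(z)$, where $\nu$ is the viscosity. Thus \eqref{old} cannot be uniform in $k$.

Such formulas have been refined in two directions. The first is to go to higher order for inclusions of prescribed shape. We mention Barhoumi \cite{Bar} for Stokes flow, and Baumann, Gangl and Sturm \cite{BGS} and Sturm \cite{Stu} for perturbations of the source in a scalar equation. The last paper allows a fixed number of balls. The second direction is to remove assumptions on the inclusion. For scalar equations, Capdeboscq and Vogelius \cite{CV} allow arbitrary sets of small volume, Nguyen and Vogelius \cite{NV} allow arbitrary conductivities, and Courtois \cite{Cou} studies eigenvalues when a set of small capacity is removed. Small changes of the boundary conditions are studied by means of capacities in \cite{BDV,BDM}. We know of no published expansion for incompressible flow that is uniform in both the geometry and the penalization.

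We prove such an expansion, up to second order. An obstacle is described by a friction measure $\mu$, which may be infinite. One scalar problem, for the operator $-2\nu\Delta+\mu$, defines a capacity $\kappa$ and a positive measure $\lambda$ of mass $\kappa$. Theorem \ref{main} states that
\begin{equation}\label{new}
\J(\mu)-\J(0)=\int\G\,d\lambda+\iint\mathcal H\,d\lambda\,d\lambda+O(\kappa^3+\kappa\delta).
\end{equation}
The kernel $\mathcal H$ is bounded and independent of $\mu$, and the number $\delta\le\kappa$ measures the concentration of $\lambda$. The constant in the remainder is the same for all obstacles in a given compact subset of $\Omega$. In particular, the first term alone is always accurate to $O(\kappa^2)$. The remainder in \eqref{new} is $o(\kappa^2)$ for porous obstacles and for obstacles spread over many small pieces, and it is $O(\eps^6)$ in the setting of \eqref{old}. For a single no-slip square it can be of exact order $\kappa^2$, so the term $\kappa\delta$ cannot be dropped. For one inclusion and any $0<k\le\infty$, the coefficient $k|\omega|\eps^2$ in \eqref{old} has to be replaced by
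\[
\Big(\frac1{k|\omega|\eps^2}+\frac{|\log\eps|}{4\pi\nu}\Big)^{-1}.
\]

The main difficulty is to build divergence-free test fields adapted to an obstacle with no regularity. We obtain them from the Wronskian of two solutions of the scalar problem. The tools used to estimate it are classical: the ground-state substitution, the monotonicity formula of Alt, Caffarelli and Friedman \cite{ACF}, and the averaging over circles found in minimum modulus theorems. The description of obstacles by measures is due to Dal Maso and Mosco \cite{DM}, and the passage from test fields to the expansion is a form of the Prager--Synge identity \cite{PS}.

Section \ref{s2} describes the model and the capacity. Section \ref{s3} contains the scalar estimates. The expansion is proved in Section \ref{s4}. Section \ref{s5} treats examples and optimality, and Section \ref{s6} discusses the scope of the result.

%======================================================================
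\section{The problem setting}\label{s2}
%======================================================================

\subsection{Notation}

For $a\in\mathbb R^2$ put $a^\perp=(-a_2,a_1)$. We write $\nabla^\perp\phi=(\nabla\phi)^\perp$ and $\curl v=\partial_1v_2-\partial_2v_1$, so that $\curl\nabla^\perp=\Delta$. The Jacobian matrix of a map $T$ is $DT=(\partial_jT_i)$. We denote by $\rho_r$ a standard nonnegative radial mollifier supported in the ball $B(0,r)$.

A function in $H^1$ is identified with its quasi-continuous representative, and ``q.e.'' means outside a set of zero $H^1$-capacity. Recall that an inequality between quasi-continuous functions which holds a.e.\ in an open set holds q.e.\ there.

Let $\Omega$ be a bounded Lipschitz domain, and let $K\subset\Omega$ be a compact set which will contain all obstacles. We fix smooth domains $O,O'$ and discs $D',D$ centred at the origin such that
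\[
K\subset O\Subset O'\Subset\Omega\Subset D'\Subset D,
\]
and a function $\chi\in C_c^\infty(O)$ equal to $1$ near $K$. The Dirichlet Green function of $-2\nu\Delta$ in $D$ is denoted by $E(x,y)$. The function $E(x,y)+\frac1{4\pi\nu}\log|x-y|$ is smooth on $\overline D\times\overline\Omega$.

Constants $C$ may depend on these fixed objects and on the data $\nu,\alpha,\Gamma,g,\psi^d$ below. They never depend on the obstacle.

\subsection{The studied problem}

Let $\nu,\alpha>0$, and let $\partial\Omega$ be the disjoint union of $\Gamma$ and $\Sigma$. As in \cite{HHM}, we use
\begin{gather*}
\X=\{v\in H^1(\Omega)^2:\ \dv v=0,\ v=0\text{ on }\Gamma\},\\
\A(u,v)=\int_\Omega(\nu\nabla u:\nabla v+\alpha u\cdot v)\,dx ,
\end{gather*}
and the continuous linear form $l(v)=\langle g,v\rangle_\Sigma$ on $\X$ given by a traction $g$.

An \emph{obstacle} is a nonzero Borel measure $\mu$ with values in $[0,\infty]$ which vanishes outside $K$ and on sets of zero capacity. The corresponding velocity is the unique $\psi_\mu$ in the Hilbert space $\X_\mu=\X\cap L^2(\mu)^2$ such that
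\begin{equation}\label{state}
\A(\psi_\mu,v)+\int\psi_\mu\cdot v\,d\mu=l(v)\qquad\forall v\in\X_\mu .
\end{equation}
The solution for $\mu=0$ is $\psi_0$.

The choice $\mu=k\mathbf 1_\omega\,dx$ gives the penalized problem. If $k=\infty$ and $\omega$ is Lipschitz, it gives the no-slip problem, with the velocity extended by zero. The no-slip condition on an arbitrary compact set $F\subset K$, for example a union of cracks, corresponds to the measure which is infinite on sets meeting $F$ in positive capacity and zero on the others.

Given $\psi^d\in H^1(\Omega)^2$, the cost is
\[
\J(\mu)=\int_\Omega|\psi_\mu-\psi^d|^2\,dx .
\]
For $f\in L^2(\Omega)^2$, let $\N f\in\X$ solve $\A(\N f,v)=\int_\Omega f\cdot v\,dx$ for all $v\in\X$. The adjoint state and the topological gradient are
\[
\vartheta_0=-2\,\N(\psi_0-\psi^d),\qquad \G=\psi_0\cdot\vartheta_0 .
\]
Put $\X^s=\X\cap H^s(O')^2$ and $\|\varphi\|_{(s)}=\|\varphi\|_{H^s(O')}$. Interior regularity for the Stokes system \cite[Section IV.4]{Gal} gives $\psi_0,\vartheta_0\in\X^3$ and
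\begin{equation}\label{reg}
\|\N f\|_{H^1(\Omega)}+\|\N f\|_{(2)}\le C\|f\|_{L^2(\Omega)} .
\end{equation}

We measure the size of an obstacle by its \emph{capacity}
\begin{equation}\label{cap}
\kappa=\min\Big\{2\nu\int_D|\nabla\zeta|^2dx+\int\zeta^2d\mu:\ \zeta-1\in H^1_0(D)\Big\}.
\end{equation}
Testing with $1-\chi$ shows that $\kappa\le C$, and $\kappa>0$ since $\mu\neq0$. Let $w$ be the minimizer and let $\lambda=2\nu\Delta w$. By Lemma \ref{pot}, $\lambda$ is a positive measure of mass $\kappa$. Finally, set
\begin{equation}\label{delta}
m=\sup_x\lambda(B(x,\kappa)),\qquad w_*=\inf_Dw,\qquad \delta=\frac{m^2}{m+w_*}.
\end{equation}
Then $\delta\le m\le\kappa$.

\begin{remark}
The cost in \cite{HHM} also contains the perimeter of the inclusion, with weight $\eps^3$. This term does not involve the flow and can simply be added. One may also replace $\nu\nabla u:\nabla v$ by $2\nu e(u):e(v)$ in $\A$, where $e$ is the symmetric gradient. The proofs are unchanged, because both forms are coercive and they agree on $\X$ when one argument has compact support.
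\end{remark}

%======================================================================
\section{Preliminary results}\label{s3}
%======================================================================

We use the abbreviations
\[
m_1=m+\kappa^2,\qquad \theta(t)=\kappa+\frac{m_1}{m_1+t},\qquad \eta=(\kappa^3+\kappa\delta)^{1/2}.
\]
Note that $\kappa^{3/2}\le\eta\le C\kappa$, and that $t\theta(t)\le C\kappa$ for $0\le t\le1$.

The first lemma collects the properties of $w$. Apart from \eqref{weighted}, they are standard for relaxed Dirichlet problems; compare \cite{DG}.

\begin{lemma}\label{pot}
The distribution $\lambda$ is a positive measure of mass $\kappa$, carried by the support of $\mu$, which does not charge sets of zero capacity. We have $w=1-\int E(\cdot,y)\,d\lambda(y)$, and this representative satisfies $0\le w\le1$ everywhere. Moreover,
\begin{align}
\int\zeta\,d\lambda&=-2\nu\int_D\nabla w\cdot\nabla\zeta\,dx&&\forall\zeta\in H^1_0(D),\label{lam1}\\
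\int\zeta\,d\lambda&=\int w\zeta\,d\mu&&\forall\zeta\in H^1(O)\cap L^2(\mu),\label{lam2}
\end{align}
and
\begin{gather}
\|1-w\|_{L^4(D)}\le C\kappa,\qquad\|\nabla w\|_{L^2(D)}\le C\kappa^{1/2},\label{wnorm}\\
\int_D\theta(w)^2|\nabla w|^2dx+\int\theta(w)^2w^2\,d\mu\le C\eta^2 .\label{weighted}
\end{gather}
\end{lemma}

\begin{proof}
Truncation gives $0\le w\le1$ a.e. Let $0\le\zeta\in C_c^\infty(D)$ and $t>0$. Since $0\le(w-t\zeta)^+\le w$, minimality implies
\[
\int_D|\nabla(w-t\zeta)|^2\ge\int_D|\nabla(w-t\zeta)^+|^2\ge\int_D|\nabla w|^2 .
\]
Letting $t\to0$ gives $\lambda\ge0$. Also, $w$ is harmonic outside the support of $\mu$. Being a positive measure in $H^{-1}(D)$, $\lambda$ does not charge sets of zero capacity and satisfies \eqref{lam1}. Its Green potential is the quasi-continuous representative of $1-w$. It is lower semicontinuous, hence at most $1$ everywhere.

The Euler equation of \eqref{cap}, tested with $\chi\zeta$, gives \eqref{lam2}. Taking $\zeta=1-w$ in \eqref{lam1} and $\zeta=w$ in \eqref{lam2}, we find
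\[
\kappa=\int(1-w)\,d\lambda+\int w\,d\lambda=\lambda(D).
\]
Now \eqref{wnorm} follows from Minkowski's inequality and \eqref{cap}.

The measure $\sigma=2\nu|\nabla w|^2dx+w^2\mu$ has mass $\kappa$. For $0<t\le1$, take $\zeta=(t-w)^+$ in \eqref{lam1} and $\zeta=\min(w,t)$ in \eqref{lam2}. This gives $\sigma(\{w<t\})\le2\kappa t$, a bound which is obvious for $t>1$. The set $\{w<t\}$ is empty for $t\le w_*$. Therefore
\[
\int\frac{m_1^2\,d\sigma}{(m_1+w)^2}=\int_{w_*}^\infty\frac{2m_1^2\,\sigma(\{w<t\})}{(m_1+t)^3}\,dt\le\frac{4\kappa m_1^2}{m_1+w_*}\le8\kappa(\delta+\kappa^2),
\]
and \eqref{weighted} follows.
\end{proof}

The coefficient $2\nu$ in \eqref{cap} is chosen so that $E$ has the same logarithmic singularity as the Stokeslet
\[
\U(x)=\frac1{4\pi\nu}\Big(-\log|x|\,I+\frac{x\otimes x}{|x|^2}\Big).
\]
For $\varphi\in\X^2$, define $u_\varphi\in\X$ by
\begin{equation}\label{uphi}
\A(u_\varphi,v)=\int\varphi\cdot v\,d\lambda\qquad\forall v\in\X .
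\end{equation}
The right side is continuous in $v$, by \eqref{lam1} with $\zeta=\chi\varphi\cdot v$.

\begin{lemma}\label{green}
There is a Green tensor $\B(x,y)$, $x\in\Omega$, $y\in K$, such that
\begin{equation}\label{rep}
a\cdot\N f(y)=\int_\Omega f(x)\cdot\B(x,y)a\,dx\qquad(f\in L^2(\Omega)^2,\ a\in\mathbb R^2),
\end{equation}
and $y\mapsto\B(\cdot,y)-\U(\cdot-y)$ is continuous from $K$ to $H^1(\Omega)\cap H^2(O)$. In particular, $\B(\cdot,y)$ is bounded in $L^2(\Omega)\cap W^{1,4/3}(\Omega)$.

For $\varphi\in\X^2$ we have $u_\varphi=\int\B(\cdot,y)\varphi(y)\,d\lambda(y)$ a.e. The kernel
\[
L_\varphi(x,y)=E(x,y)\varphi(x)-\B(x,y)\varphi(y)\qquad(x\in O,\ y\in K,\ x\ne y)
\]
satisfies $|L_\varphi|\le C\|\varphi\|_{(2)}$, and
\begin{equation}\label{kernel}
(1-w)\varphi-u_\varphi=\int L_\varphi(\cdot,y)\,d\lambda(y)\qquad\text{q.e.\ in }O.
\end{equation}
\end{lemma}

\begin{proof}
Put $s_a(x)=\frac1{4\pi\nu}(x^\perp\cdot a)(1-\log|x|)$ and $p_a(x)=\frac{x\cdot a}{2\pi|x|^2}$. Then $\U a=\nabla^\perp s_a$, and $-\nu\Delta(\U a)+\nabla p_a$ is the point force $a$ at the origin. The field $P=\nabla^\perp(\chi\,s_a(\cdot-y))$ is divergence free and compactly supported. The distribution
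\[
-\nu\Delta P+\alpha P+\nabla(\chi\,p_a(\cdot-y))
\]
is the sum of the point force $a$ at $y$ and a function $r_y$, where $y\mapsto r_y$ is continuous from $K$ to $L^2(\Omega)^2$. Testing it with $\N f$, for smooth $f$, gives
\[
\int_\Omega P\cdot f=a\cdot\N f(y)+\int_\Omega r_y\cdot\N f .
\]
Set $\B(\cdot,y)a=P-\N r_y$. The first assertions follow from the symmetry of $\N$, from \eqref{reg} and from density.

Taking $v=\N f$ in \eqref{uphi} and using \eqref{rep} gives the formula for $u_\varphi$. Next,
\[
L_\varphi(x,y)=E(x,y)\big(\varphi(x)-\varphi(y)\big)+\big(E(x,y)I-\B(x,y)\big)\varphi(y).
\]
This is bounded by $C\|\varphi\|_{(2)}$, because $H^2\subset C^{0,1/2}$ and $EI-\B$ is bounded. The kernel is continuous off the diagonal and $\lambda$ has no atoms, so the right side of \eqref{kernel} is continuous. The identity holds a.e., hence q.e.
\end{proof}

We use the planar case of the monotonicity formula \cite[Lemma 5.1]{ACF}.

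\begin{lemma}[Alt, Caffarelli and Friedman]\label{acf}
Let $v_1,v_2$ be continuous, nonnegative and subharmonic in $B(x,r_0)\subset\mathbb R^2$, with $v_1v_2=0$ and $v_1(x)=v_2(x)=0$. Then
\[
r\longmapsto r^{-4}\int_{B(x,r)}|\nabla v_1|^2\int_{B(x,r)}|\nabla v_2|^2
\]
is nondecreasing on $(0,r_0)$.
\end{lemma}

The next lemma is the central step. It provides a map which is close to the identity and whose derivative vanishes with $w$. Composing a stream function with this map will slow the flow on the obstacle while keeping it divergence free.

\begin{lemma}\label{map}
There is $\kappa_0>0$, independent of $\mu$, such that for $\kappa\le\kappa_0$ there is a map $T\in H^2(\Omega)^2\cap W^{1,\infty}(\Omega)^2$ satisfying
\begin{gather}
|DT-wI|\le Cw\,\theta(w)\ \text{ a.e.},\qquad\|\Delta T-2\nabla w\|_{L^2(\Omega)}\le C\eta,\label{T1}\\
\|T-\mathrm{id}\|_{L^\infty(\Omega)}+\|DT-I\|_{L^4(\Omega)}\le C\kappa,\qquad\|D^2T\|_{L^2(\Omega)}\le C\kappa^{1/2}.\label{T2}
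\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: regularization.} For large $n$ put
\[
\lambda_n=(1-\tfrac1n)\,\rho_{1/n}*\lambda,\qquad w_n=1-\int E(\cdot,y)\,d\lambda_n(y).
\]
Since $E(x,\cdot)$ is superharmonic, $\max(w,1/n)\le w_n\le1$ and $w_n\to w$ pointwise. The function $w_n$ is smooth on $\overline D$, and
\[
\lambda_n(D)\le\kappa,\qquad\sup_x\lambda_n(B(x,\kappa))\le m,\qquad w_n\ge w_* .
\]
The proofs of \eqref{wnorm} and of the bound on the first integral in \eqref{weighted} apply to $w_n$, with the same $\kappa,\theta,\eta$. In particular, $w_n\rightharpoonup w$ in $H^1(D)$.

Suppose that maps $T_n$ satisfy \eqref{T1} and \eqref{T2} with $w_n$ in place of $w$, uniformly in $n$. A subsequence converges weakly in $H^2(\Omega)$, with gradients converging a.e., and the limit satisfies \eqref{T1} and \eqref{T2}. We may therefore work with $w_n,\lambda_n$, and we drop the index.

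\emph{Step 2: a bound for the Wronskian.} Let $|a|=1$, and let $q$ be the smooth solution of
\[
\dv(w^2\nabla q)=0\ \text{ in }D,\qquad q(y)=a\cdot y\ \text{ on }\partial D .
\]
By the maximum principle, $|q|\le C$. Put $h=w\nabla q$, so that $wh$ is the Wronskian $w\nabla(wq)-wq\nabla w$.

Let $4r_0=\operatorname{dist}(D',\partial D)$, and fix $x$ with $\operatorname{dist}(x,D')<2r_0$. The function $v=w\,(q-q(x))$ satisfies
\begin{equation}\label{veq}
2\nu\Delta v=(q-q(x))\lambda,\qquad v(x)=0,\qquad\nabla v(x)=h(x),\qquad|v|\le C .
\end{equation}
Thus $v\Delta v\ge0$. It follows that $v^+$ and $v^-$ are subharmonic, and Caccioppoli's inequality gives $\int_{B(x,r_0)}|\nabla v|^2\le C$. Apply Lemma \ref{acf} to $v^\pm$. Since $v$ is smooth, the monotone quantity tends to $\frac{\pi^2}4|h(x)|^4$ as $r\to0$. Hence
\begin{equation}\label{hbound}
|h(x)|\le C\qquad\text{whenever }\operatorname{dist}(x,D')<2r_0 .
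\end{equation}

\emph{Step 3: increments of $q$.} Let $x\in D'$, $0<r=|y-x|<r_0$ and $t\in(r,2r)$. Suppose that $w\ge b>0$ on the circle $\partial B(x,t)$. By \eqref{hbound}, the oscillation of $q$ on this circle is at most $Cr/b$. The maximum principle then gives
\begin{equation}\label{osc}
|q(y)-q(x)|\le Cr/b .
\end{equation}
We find a suitable circle by averaging over $t$. Below, $z$ is any point of $\partial B(x,t)$ and $d=|\xi-x|$, so that $|z-\xi|\ge|t-d|$.

First let $r\ge\kappa^2$. We have
\[
1-w(z)\le C\int\Big(1+\log^+\frac1{|t-d|}\Big)d\lambda(\xi).
\]
The mean of the right side over $t\in(r,2r)$ is at most $C\kappa(3+\log^+\frac1r)$. This is at most $1/2$ if $\kappa_0$ is small, so \eqref{osc} holds with $b=1/2$. Using $|q|\le C$ for $r\ge r_0$, we obtain
\begin{equation}\label{far}
|q(y)-q(x)|\le C|y-x|\qquad\text{if }|y-x|\ge\kappa^2 .
\end{equation}

Now let $r<\kappa^2$, and assume $\kappa_0\le1/4$. For $d\ge\kappa$ we have $|E(z,\xi)-E(x,\xi)|\le Ct/\kappa\le C\kappa$. Consequently
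\[
w(x)-w(z)\le C\kappa^2+C\int_{B(x,\kappa)}\Big(1+\log^+\frac d{|t-d|}\Big)d\lambda(\xi).
\]
The logarithm is at most $\log2$ if $d\ge4r$. Otherwise it is at most $\log^+(4r/|t-d|)$, whose mean over $(r,2r)$ is at most $8$. So there is a circle on which $w\ge w(x)-C_1m_1$, where $C_1$ is a constant. By \eqref{osc},
\begin{equation}\label{near}
|q(y)-q(x)|\le\frac{C|y-x|}{w(x)}\qquad\text{if }|y-x|<\kappa^2\text{ and }w(x)\ge2C_1m_1 .
\end{equation}

\emph{Step 4: $h$ is close to $a$.} On $\partial D$, the function $v$ coincides with $y\mapsto a\cdot y-q(x)$. Differentiating its Green representation at $x$ and using \eqref{veq}, we get
\[
h(x)-a=-\int\nabla_xE(x,y)\,\big(q(y)-q(x)\big)\,d\lambda(y).
\]
Here $|\nabla_xE|\le C/|x-y|$. If $w(x)\ge2C_1m_1$, then \eqref{far} and \eqref{near} bound the right side by $C\kappa+Cm/w(x)$. If not, $\theta(w(x))\ge(1+2C_1)^{-1}$ and we use \eqref{hbound}. In both cases,
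\begin{equation}\label{ha}
|h-a|\le C\theta(w)\qquad\text{in }D'.
\end{equation}

\emph{Step 5: the map.} Take $a=\mathbf e_j^\perp$, where $\mathbf e_1,\mathbf e_2$ is the canonical basis. The field $wh=w^2\nabla q$ is divergence free in the disc $D$, so it equals $\nabla^\perp T_j$ for a smooth function $T_j$. We normalize $T_j-x_j$ to have mean zero on $D'$. Since $\Delta T_j=\curl(w^2\nabla q)=2\nabla^\perp w\cdot h$,
\[
|\nabla T_j-w\mathbf e_j|=w|h-a|,\qquad\Delta T_j-2\partial_jw=2\nabla^\perp w\cdot(h-a).
\]
With \eqref{ha} and \eqref{weighted}, this proves \eqref{T1}, even on $D'$. From $w\theta(w)\le C\kappa$ and \eqref{wnorm} we deduce
\[
\|DT-I\|_{L^4(D')}\le C\kappa,\qquad\|\Delta T\|_{L^2(D')}\le C\kappa^{1/2}.
\]
The Poincar\'e and Morrey inequalities and the interior $H^2$ estimate for the Laplacian now give \eqref{T2}.
\end{proof}

%======================================================================
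\section{Topological sensitivity analysis}\label{s4}
%======================================================================

We first express the effect of the obstacle as explicit terms plus a product of two errors. Then we estimate these errors with the map $T$.

Equip $\mathbb H=\X\times L^2(\mu)^2$ with the inner product
\[
\langle(u,u'),(v,v')\rangle=\A(u,v)+\int u'\cdot v'\,d\mu .
\]
Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the closed subspace $\{(v,v):v\in\X_\mu\}$, and put
\[
\RR(\varphi,\vartheta)=\langle\Pi(\varphi,0),\Pi(\vartheta,0)\rangle\qquad(\varphi,\vartheta\in\X).
\]
Equation \eqref{state} says that $\Pi(\psi_0,0)=(\psi_0-\psi_\mu,-\psi_\mu)$. Hence
\begin{equation}\label{Rstate}
\RR(\psi_0,\vartheta)=\A(\psi_0-\psi_\mu,\vartheta)\qquad\forall\vartheta\in\X .
\end{equation}
For $\varphi\in\X^2$, define
\[
Y_\varphi=(u_\varphi,-w\varphi),\qquad e_\varphi=\Pi(\varphi,0)-Y_\varphi .
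\]

\begin{lemma}\label{ident}
For $\varphi,\vartheta\in\X^2$ and $V\in\X_\mu$,
\begin{gather}
e_\varphi=\Pi(\varphi-u_\varphi-V,\ w\varphi-V),\label{eV}\\
\RR(\varphi,\vartheta)=\int\varphi\cdot\vartheta\,d\lambda+\iint\vartheta(x)\cdot L_\varphi(x,y)\,d\lambda(y)\,d\lambda(x)+\langle e_\varphi,e_\vartheta\rangle .\label{Rid}
\end{gather}
\end{lemma}

\begin{proof}
For $v\in\X_\mu$, \eqref{uphi} and \eqref{lam2} give
\[
\langle Y_\varphi,(v,v)\rangle=\int\varphi\cdot v\,d\lambda-\int w\,\varphi\cdot v\,d\mu=0 .
\]
Thus $\Pi Y_\varphi=Y_\varphi$. Since $\Pi(V,V)=0$, \eqref{eV} follows. By the same two identities,
\[
\langle\Pi(\varphi,0),Y_\vartheta\rangle=\int\varphi\cdot\vartheta\,d\lambda,\qquad
\langle Y_\varphi,Y_\vartheta\rangle=\int(u_\varphi+w\varphi)\cdot\vartheta\,d\lambda .
\]
Expanding the inner product, we obtain
\[
\langle e_\varphi,e_\vartheta\rangle=\RR(\varphi,\vartheta)-\int\varphi\cdot\vartheta\,d\lambda-\int\big((1-w)\varphi-u_\varphi\big)\cdot\vartheta\,d\lambda .
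\]
Together with \eqref{kernel}, this is \eqref{Rid}.
\end{proof}

\begin{lemma}\label{error}
If $\kappa_0$ is small enough and $\kappa\le\kappa_0$, then
\[
\|e_\varphi\|_{\mathbb H}\le C\kappa\|\varphi\|_{(2)}\quad(\varphi\in\X^2),\qquad
\|e_\varphi\|_{\mathbb H}\le C\eta\|\varphi\|_{(3)}\quad(\varphi\in\X^3).
\]
\end{lemma}

\begin{proof}
Let $s\in\{2,3\}$ and $\|\varphi\|_{(s)}\le1$. Put $\eta_2=\kappa$, $\eta_3=\eta$ and $\beta=(s-1)/2$. Then $\varphi$ is bounded in $C^{0,\beta}(O')$, and $\eta+\kappa^{\beta+1/2}\le C\eta_s$.

\emph{Step 1: the test field.} For $x\in O$ define
\[
Mf(x)=(\rho_\kappa*f)(T(x)).
\]
By \eqref{T2}, this is an average of $f$ over $B(x,C\kappa)$ with a weight bounded by $C\kappa^{-2}$. The ball lies in $O'$ if $\kappa_0$ is small. Hence, for $1\le p\le\infty$,
\begin{equation}\label{M}
\begin{gathered}
\|Mf\|_{L^p(O)}\le C\|f\|_{L^p(O')},\qquad\|Mf-f\|_{L^p(O)}\le C\kappa\|\nabla f\|_{L^p(O')},\\
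\|M\varphi-\varphi\|_{L^\infty(O)}\le C\kappa^\beta,\qquad\nabla Mf=DT^{\mathsf T}M\nabla f .
\end{gathered}
\end{equation}
On each ball in $O'$ we can write $\varphi=\nabla^\perp\phi$, with $\phi$ determined up to a constant. Since $M$ preserves constants, $S=M\phi-\phi$ is a well-defined element of $H^2(O)$. Set
\[
V=\varphi+\nabla^\perp(\chi S)\in\X .
\]
Near $K$ we have $V=(DT^{\mathsf T}M\nabla\phi)^\perp$. There, by \eqref{T1} and \eqref{M},
\[
|V-w\varphi|\le Cw\big(\theta(w)+\kappa^\beta\big)
\]
a.e., hence q.e., hence $\mu$-a.e. Using \eqref{weighted} and $\int w^2d\mu\le\kappa$, we conclude that $V\in\X_\mu$ and
\begin{equation}\label{Vmu}
\|V-w\varphi\|_{L^2(\mu)}\le C\eta_s .
\end{equation}

\emph{Step 2: its vorticity.} Call a function $F$ on $O$ \emph{small} if
\[
\begin{cases}
\|F\|_{L^2}\le C\kappa&\text{when }s=2,\\
\|F\|_{L^4}\le C\kappa\ \text{ and }\ \|\nabla F\|_{L^2}\le C\kappa^{1/2}&\text{when }s=3 .
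\end{cases}
\]
Let $\|f\|_{H^{s-1}(O')}\le C$. We use two facts.

(a) Let $b$ be $1-w$, or an entry of $DT-I$ or of $DT\,DT^{\mathsf T}-I$. Then $bf$ and $bMf$ are small. Indeed, $DT$ is bounded, so \eqref{wnorm} and \eqref{T2} give $\|b\|_{L^4}\le C\kappa$ and $\|\nabla b\|_{L^2}\le C\kappa^{1/2}$. Moreover, $f$ and $Mf$ are bounded in $L^4$ if $s=2$, and in $L^\infty\cap W^{1,4}$ if $s=3$.

(b) The function $Mf-f$ is small. This follows from \eqref{M} and, for $s=3$, from
\[
\nabla(Mf-f)=(DT^{\mathsf T}-I)M\nabla f+(M\nabla f-\nabla f).
\]

Applied to $\phi$, the last identity shows by (a) and (b) that $\nabla S$ is small. Since $|S|\le C\kappa$, so is $S$. The chain rule gives
\[
\Delta S=M\nabla\phi\cdot\Delta T+M\nabla^2\phi:(DT\,DT^{\mathsf T}-I)+(M\Delta\phi-\Delta\phi),
\]
and the last two terms are small. Put $\tilde\varphi=\chi\varphi$ and note that
\[
\chi\nabla w\cdot\nabla\phi=\curl\big((w-1)\tilde\varphi\big)+(1-w)\curl\tilde\varphi .
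\]
It follows that
\begin{equation}\label{vort}
\Delta(\chi S)=2\curl\big((w-1)\tilde\varphi\big)+F_0+F_1,
\end{equation}
where $F_1$ is small and supported in $\operatorname{supp}\chi$, and
\[
F_0=\chi\,M\nabla\phi\cdot(\Delta T-2\nabla w)+2\chi\,(M\nabla\phi-\nabla\phi)\cdot\nabla w .
\]
By \eqref{T1}, \eqref{M} and \eqref{wnorm}, $\|F_0\|_{L^2}\le C\eta_s$.

\emph{Step 3: the residual.} Let $v\in\X$. Since $\dv v=0$, we have $\int\nabla W:\nabla v=\int\curl W\curl v$ for all $W\in H^1_0(\Omega)^2$. In particular,
\[
\A(V-\varphi,v)=\nu\int\Delta(\chi S)\curl v+\alpha\int\nabla^\perp(\chi S)\cdot v .
\]
Taking $W=(w-1)\tilde\varphi$ and integrating by parts once, we also get
\begin{align*}
2\nu\int\curl\big((w-1)\tilde\varphi\big)\curl v={}&2\nu\int\nabla w\cdot\nabla(\tilde\varphi\cdot v)\\
&+2\nu\int(w-1)\big(2\nabla\tilde\varphi:\nabla v+\Delta\tilde\varphi\cdot v\big).
\end{align*}
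By \eqref{lam1} and \eqref{uphi}, the first term on the right is $-\A(u_\varphi,v)$. In view of \eqref{vort}, the field $Z=V-\varphi+u_\varphi$ therefore satisfies
\begin{equation}\label{Z}
\A(Z,v)=\nu\int F_0\curl v+\int F:\nabla v+\int f_0\cdot v\qquad\forall v\in\X .
\end{equation}
Here $F$ is a matrix field with small entries, supported in $\operatorname{supp}\chi$, and
\[
f_0=\alpha\nabla^\perp(\chi S)+2\nu(w-1)\Delta\tilde\varphi .
\]
By \eqref{wnorm}, $\|f_0\|_{L^{4/3}}\le C\kappa$ if $s=2$, and $\|f_0\|_{L^2}\le C\kappa$ if $s=3$. Finally, \eqref{eV} and \eqref{Vmu} give
\begin{equation}\label{eZ}
\|e_\varphi\|_{\mathbb H}\le\|\Pi(Z,0)\|_{\mathbb H}+C\eta_s .
\end{equation}

\emph{Step 4: the case $s=2$.} Take $v=Z$ in \eqref{Z}. Since $H^1\subset L^4$, we get $\|Z\|_{H^1}\le C\kappa$, and \eqref{eZ} proves the first estimate. Inserting it in \eqref{Rid} shows that
\begin{equation}\label{Rfirst}
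\Big|\RR(\varphi_1,\varphi_2)-\int\varphi_1\cdot\varphi_2\,d\lambda\Big|\le C\kappa^2\|\varphi_1\|_{(2)}\|\varphi_2\|_{(2)}\qquad\forall\varphi_1,\varphi_2\in\X^2 .
\end{equation}

\emph{Step 5: the case $s=3$.} Write $Z=Z_0+Z_1$ with $Z_1=\N(f_0-\dv F)$. By \eqref{Z}, $\|Z_0\|_{H^1}\le C\|F_0\|_{L^2}\le C\eta$. By \eqref{reg}, $\|Z_1\|_{(2)}\le C\kappa^{1/2}$. By \eqref{rep}, an integration by parts and the bound on $\B(\cdot,y)$ in $L^2\cap W^{1,4/3}$,
\[
\sup_K|Z_1|\le C\big(\|f_0\|_{L^2}+\|F\|_{L^4}\big)\le C\kappa .
\]
We now apply \eqref{Rfirst} to $Z_1$:
\[
\|\Pi(Z_1,0)\|_{\mathbb H}^2=\RR(Z_1,Z_1)\le\kappa\sup_K|Z_1|^2+C\kappa^2\|Z_1\|_{(2)}^2\le C\kappa^3 .
\]
Hence $\|\Pi(Z,0)\|_{\mathbb H}\le C\eta$, and \eqref{eZ} proves the second estimate.
\end{proof}

For distinct $x,y\in K$, define
\begin{align*}
\mathcal H(x,y)={}&\vartheta_0(x)\cdot\big[E(x,y)\psi_0(x)-\B(x,y)\psi_0(y)\big]\\
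&+\int_\Omega\B(\xi,x)\psi_0(x)\cdot\B(\xi,y)\psi_0(y)\,d\xi .
\end{align*}
This kernel does not depend on $\mu$, and it is bounded by Lemma \ref{green}. The main result reads as follows.

\begin{theorem}\label{main}
There is a constant $C$ such that, for every obstacle $\mu$ in $K$, with $\kappa$, $\lambda$ and $\delta$ as in Section \ref{s2},
\begin{equation}\label{first}
\Big|\J(\mu)-\J(0)-\int\G\,d\lambda\Big|\le C\kappa^2
\end{equation}
and
\begin{equation}\label{second}
\Big|\J(\mu)-\J(0)-\int\G\,d\lambda-\iint\mathcal H\,d\lambda\,d\lambda\Big|\le C(\kappa^3+\kappa\delta).
\end{equation}
The velocity satisfies
\begin{equation}\label{velocity}
\Big\|\psi_\mu-\psi_0+\int\B(\cdot,y)\psi_0(y)\,d\lambda(y)\Big\|_{L^2(\Omega)}\le C\kappa^2 .
\end{equation}
\end{theorem}

\begin{proof}
We have $\|\psi_\mu\|_{H^1}\le C$ and $\kappa\le C$, so all three left sides are bounded. We may therefore assume $\kappa\le\kappa_0$.

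Let $f\in L^2(\Omega)^2$. By \eqref{Rstate} and \eqref{uphi},
\[
\int_\Omega(\psi_\mu-\psi_0+u_{\psi_0})\cdot f\,dx=-\RR(\psi_0,\N f)+\int\psi_0\cdot\N f\,d\lambda .
\]
By \eqref{Rfirst} and \eqref{reg}, the right side is at most $C\kappa^2\|f\|_{L^2}$. This proves \eqref{velocity}. Since $\|u_{\psi_0}\|_{L^2}\le C\kappa$, it also gives
\[
\|\psi_\mu-\psi_0\|_{L^2}^2=\|u_{\psi_0}\|_{L^2}^2+O(\kappa^3).
\]
By the definition of $\vartheta_0$ and \eqref{Rstate},
\begin{align*}
\J(\mu)-\J(0)&=2\int_\Omega(\psi_0-\psi^d)\cdot(\psi_\mu-\psi_0)\,dx+\|\psi_\mu-\psi_0\|_{L^2}^2\\
&=\RR(\psi_0,\vartheta_0)+\|u_{\psi_0}\|_{L^2}^2+O(\kappa^3).
\end{align*}
Using \eqref{Rid} and the formula for $u_{\psi_0}$ in Lemma \ref{green}, we arrive at
\begin{equation}\label{exact}
\J(\mu)-\J(0)=\int\G\,d\lambda+\iint\mathcal H\,d\lambda\,d\lambda+\langle e_{\psi_0},e_{\vartheta_0}\rangle+O(\kappa^3).
\end{equation}
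Since $\psi_0,\vartheta_0\in\X^3$, Lemma \ref{error} bounds the inner product by $C\eta^2$, which proves \eqref{second}. Then \eqref{first} follows, because $\mathcal H$ is bounded and $\delta\le\kappa$.
\end{proof}

\begin{remark}
Estimate \eqref{first} needs only the first bound of Lemma \ref{error}. It therefore holds for all $\psi^d\in L^2(\Omega)^2$, which includes data with square-integrable noise.
\end{remark}

%======================================================================
\section{Examples and optimality}\label{s5}
%======================================================================

\subsection{Influence of the size and of the penalization}

We return to a single inclusion, and let $k$ vary freely with $\eps$.

\begin{corollary}\label{single}
Let $\omega$ be a bounded measurable set with $|\omega|>0$. For $0<k\le\infty$, let $\mu=k\mathbf 1_{\omega_{z,\eps}}dx$, where $\omega_{z,\eps}=z+\eps\omega\subset K$, and put
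\[
f_{\eps,k}=\Big(\frac1{k|\omega|\eps^2}+\frac{|\log\eps|}{4\pi\nu}\Big)^{-1}.
\]
There are $\eps_\omega>0$ and $C_\omega$, independent of $k$ and $z$, such that for $\eps\le\eps_\omega$
\[
\big|\J(\mu)-\J(0)-f_{\eps,k}\,\G(z)\big|\le C_\omega f_{\eps,k}\,(f_{\eps,k}+\eps).
\]
In particular, let $\G(z)\ne0$ and $k=k(\eps)<\infty$. Then $\J(\mu)-\J(0)\sim k|\omega|\eps^2\G(z)$ as $\eps\to0$ if and only if $k\eps^2|\log\eps|\to0$.
\end{corollary}

\begin{proof}
Write $A=\omega_{z,\eps}$. Let $p$ be the uniform probability measure on $A$, and let $I(p)=\iint E\,dp\,dp$. By the Cauchy--Schwarz inequality,
\[
1=\int w\,dp+\int(1-w)\,dp\le\Big(\frac{\int w^2d\mu}{k|A|}\Big)^{1/2}+\Big(2\nu I(p)\int_D|\nabla w|^2\Big)^{1/2}.
\]
For $k=\infty$ the first term is absent, since $w=0$ a.e.\ in $A$. A second application gives
\begin{equation}\label{lower}
\frac1\kappa\le\frac1{k|A|}+I(p).
\end{equation}
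By scaling, $I(p)=|\log\eps|/(4\pi\nu)+O(1)$.

For the converse, $\lambda$ is carried by $\overline A$, and $\kappa=\int w\,d\mu$ when $k$ is finite. Hence, for all $k$,
\[
\kappa=\int w^2d\mu+\iint E\,d\lambda\,d\lambda\ge\frac{\kappa^2}{k|A|}+\kappa^2\Big(\frac{|\log\eps|}{4\pi\nu}-C_\omega\Big).
\]
Thus $1/\kappa=1/f_{\eps,k}+O(1)$. Since $f_{\eps,k}\le4\pi\nu/|\log\eps|$, we get $\kappa=f_{\eps,k}+O(f_{\eps,k}^2)$. The function $\G$ is Lipschitz near $K$, so $\int\G\,d\lambda=\kappa\G(z)+O(\kappa\eps)$. The estimate now follows from \eqref{first}. The last assertion follows by comparing $f_{\eps,k}$ with $k|\omega|\eps^2$.
\end{proof}

For fixed finite $k$ this gives \eqref{old} with remainder $O(\eps^3)$. For $k=\infty$ it gives the known no-slip term $4\pi\nu|\log\eps|^{-1}\G(z)$.

\subsection{Porous and dispersed obstacles}

Here are three situations in which the remainder in \eqref{second} is of smaller order than $\kappa^2$.

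\medskip
\noindent\textbf{Example 1:} \emph{Porous obstacles.} Since $\delta\le\kappa^2/w_*$, the remainder is $o(\kappa^2)$ whenever $\kappa/w_*\to0$. For instance, let $\mu=k(x)\,dx$ with $\sup_x\int E(x,y)k(y)\,dy\le1/2$. Then $\lambda=kw\,dx\le k\,dx$, so $w_*\ge1/2$ and $\kappa\le\|k\|_{L^1}$. The remainder is at most $C\|k\|_{L^1}^3$. In the setting of \eqref{old} this is $O(\eps^6)$.

\medskip
\noindent\textbf{Example 2:} \emph{Obstacles without concentration.} Consider any sequence of obstacles such that $\kappa\to0$ and $\lambda/\kappa$ converges weakly to a measure without atoms. Then $m/\kappa\to0$, since otherwise a sequence of shrinking balls would produce an atom. The remainder is therefore $o(\kappa^2)$, even for no-slip obstacles.

\medskip
\noindent\textbf{Example 3:} \emph{A cloud of discs.} Take $N\le|\log\eps|$ no-slip discs of small radius $\eps$ in $K$, whose centres are separated by a fixed multiple of $N^{-1/2}$. Evaluating $\int E(\cdot,y)\,d\lambda(y)\le1$ at a centre shows that each closed disc carries $\lambda$-mass $O(1/|\log\eps|)$. A ball of radius $r$ meets $O(1+Nr^2)$ discs. The uniform probability measure $p$ on their union thus has $I(p)=O(1+|\log\eps|/N)$. By \eqref{lower}, whose proof applies to any set $A$, $\kappa$ is comparable to $N/|\log\eps|$. Consequently $m=O(\kappa/N+\kappa^3)$, and the remainder is $O(\kappa^3+\kappa^2/N)$.

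\subsection{Optimality of the remainders}

The exponent in \eqref{first} cannot be raised, and the term $\kappa\delta$ in \eqref{second} cannot be replaced by $o(\kappa^2)$.

\begin{proposition}
Let $z$ be an interior point of $K$ with $\psi_0(z)\ne0$. Let $\mu$ be the no-slip obstacle $\omega_{z,\eps}$, where $\omega=\{|x_1|+|x_2|<1\}$. For each of \eqref{first} and \eqref{second} there is $\psi^d\in H^1(\Omega)^2$, independent of $\eps$, for which the left side is at least $\kappa^2/C$ for all small $\eps$.
\end{proposition}

\begin{proof}
Put $a=\psi_0(z)$. By the proof of Corollary \ref{single}, $\kappa\sim4\pi\nu/|\log\eps|$.

For \eqref{first}, take $\psi^d=\psi_0$. Then $\G=0$, and by \eqref{velocity}
\[
\kappa^{-2}\big(\J(\mu)-\J(0)\big)\longrightarrow\|\B(\cdot,z)a\|_{L^2}^2>0 .
\]

For \eqref{second}, choose a divergence-free $\vartheta\in C_c^\infty(\Omega)^2$ equal to $\psi_0$ near $z$, and take $\psi^d=\psi_0+\frac12(\alpha-\nu\Delta)\vartheta$. Then $\vartheta_0=\vartheta$. If $\varphi$ vanishes near the support of $\mu$, then $\Pi(\varphi,0)=Y_\varphi=0$. Hence $e_{\vartheta_0}=e_{\psi_0}$ for small $\eps$. By \eqref{exact}, it suffices to show that $\|e_{\psi_0}\|_{\mathbb H}=o(\kappa)$ cannot hold along a sequence $\eps\to0$.

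Suppose that it does. The first component of $e_{\psi_0}$ is $\psi_0-\psi_\mu-u_{\psi_0}$. On $\omega_{z,\eps}$ we have $\psi_\mu=0$, and the $L^2$ norm of $\nabla\psi_0$ there is $O(\eps)$. Therefore
\begin{equation}\label{contra}
\|\nabla u_{\psi_0}\|_{L^2(\omega_{z,\eps})}=o(\kappa).
\end{equation}
Since $w=0$ in $\omega_{z,\eps}$, the image of $\lambda/\kappa$ under $x\mapsto(x-z)/\eps$ is a probability measure on $\partial\omega$. Along a subsequence it converges weakly to a probability measure $p$. Passing to the limit in $\nabla w=0$ shows that the logarithmic potential of $p$ is constant in $\omega$. In particular $p$ has no atoms, since an atom would make this potential unbounded in $\omega$.

By Lemma \ref{green}, $u_{\psi_0}$ differs from $\U*(\psi_0\lambda)$ by $O(\kappa)$ in $H^2(O)$. The gradient of this difference is $o(\kappa)$ in $L^2(\omega_{z,\eps})$. Rescaling \eqref{contra}, we conclude that $(\U*p)a$ is constant in $\omega$. In complex notation,
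\[
4\pi\nu\,\U(x)a=\Big(\frac12-\log|x|\Big)a+\frac{x}{2\bar x}\,\bar a .
\]
So the function
\[
\Phi(x)=\int\frac{x-y}{\bar x-\bar y}\,dp(y)
\]
is constant in $\omega$. It is continuous because $p$ has no atoms, and thus $\Phi(1)=\Phi(i)$.

At the vertex $x=1$, the real part of the integrand is nonnegative, and it vanishes only on the two sides through $1$. At $x=i$ it is nonpositive, and it vanishes only on the two sides through $i$. Hence $p$ is carried by the side $[1,i]$. Its logarithmic potential is then harmonic on the connected complement of this side and constant in $\omega$, so it is constant on that complement. This contradicts its logarithmic growth at infinity.
\end{proof}

%======================================================================
\section{Concluding remarks}\label{s6}
%======================================================================

The function $\G=\psi_0\cdot\vartheta_0$ computed in the one-shot algorithm of \cite{HHM} governs the variation of the cost for all obstacles of small capacity. Their geometry and permeability enter at first order only through the positive measure $\lambda$. By \eqref{first}, if $\G\le-\gamma<0$ on the support of an obstacle and $\kappa<\gamma/C$, then inserting this obstacle lowers the cost, whatever its shape. If $\G\ge\gamma>0$ on $K$, no obstacle with $\kappa<\gamma/C$ does.

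The result is two-dimensional, and its constants depend on the distance from $K$ to $\partial\Omega$. For a concentrated no-slip obstacle, the term $\langle e_{\psi_0},e_{\vartheta_0}\rangle$ in \eqref{exact} can contribute at order $\kappa^2$. We have bounded this term but have not computed it.

\end{document}
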